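# ON-OFF Privacy with Correlated Requests: A Short Proof via Random Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the ON-OFF privacy theorem of Naim, Ye, and El Rouayheb. A user's requests for one of two sources follow a Markov chain with transition probabilities $\alpha$ and $\beta$, and the requests at times $t\le 0$ must stay hidden from the server. The optimal download rate is $1/2$ for $t\le0$ and $1/(1+|1-\alpha-\beta|^t)$ for $t\ge1$. As in the original proof, each private request must take both values with positive probability and, if the chain is deterministic, must not have been disclosed by the infinite past. In our proof, the user samples the noise that drives the chain and downloads from every source to which this noise could have led. Decodability, privacy, and the rate all follow from one elementary lemma. No tables of probabilities are needed, and there is no case analysis on the sign of $1-\alpha-\beta$ or the parity of $t$.

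## I. Introduction

### A. Motivation

A user who switches privacy OFF cannot simply start naming the source he wants, because his new requests are correlated with the ones he wished to hide. Naim, Ye, and El Rouayheb [1] formalized this problem and found the optimal download rate for two sources and Markov requests.

Their scheme is given by a table with three cases. Its privacy is verified case by case, and its rate comes from a separate computation of the transition matrix of the queries. We show that all of this verification can be avoided. A Markov chain is driven by noise that is independent of its past, so any query computed from the noise alone is private.

### B. Example

Take two sources $A$ and $B$, and suppose the user changes source with probability $0.2$ at each step. We can picture the step from the request $X_0$ to the request $X_1$ as decided by a uniform number $U\in[0,1)$:

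| | $U<0.2$ | $0.2\le U<0.8$ | $U\ge 0.8$ |
|---|:-:|:-:|:-:|
| $X_1$ if $X_0=A$ | $A$ | $A$ | $B$ |
| $X_1$ if $X_0=B$ | $A$ | $B$ | $B$ |
| Query | $\{A\}$ | $\{A,B\}$ | $\{B\}$ |

The user queries the sources that appear in the column of $U$. The query always contains $X_1$, and it is independent of $X_0$ because $U$ is. Its mean size is $1.6$, which gives the optimal rate $0.625$.

The user does not observe $U$, but he can sample it from its conditional law given his requests. For instance, if $X_0=X_1=A$, he draws it uniformly from $[0,0.8)$. The general scheme repeats this step.

### C. Setup & Contributions

We prove both directions of [1, Theorem 1] from the definitions, in the model of [1] and under the two conventions implicit there (Section II). Our contribution is the achievability proof, in which Lemma 1 below replaces Claims 1 and 2, Propositions 1–3, and Lemma 1 of [1]. The queries have the same law as in [1]. What is new is how they are generated and analyzed.

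The converse is a compact version of the known argument. It includes a justification of one independence statement that [1] uses without proof. Appendix B extends the proof to general privacy modes when $0<\alpha,\beta<1$.

### D. Related Work

With privacy always ON, the problem is single-server private information retrieval [3]. The theorem of [1] was proved again in [2, Theorem 3], by specializing inner and outer bounds for $N$ sources. The inequality at the end of our converse is the two-source case of [2, Lemma 2]. A different model, which also protects future requests, is studied in [4], [5].

The closest recent work is [6], which hides the initial state of a Markov chain by erasing a random initial segment. Its general mechanism comes from [7]. For two states, reading an erasure as "download both" gives a scheme with the optimal cost. The constructions in [2], [6], [7] work with the law of the current state given the private state and the released history, and the cost then needs its own calculation. Our proof never computes this law.

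The tools we use are classical. Driving all states of a chain by common random maps is the grand coupling [8], [9]. Sampling the noise from an observed path and then testing for coalescence is a step in Fill's perfect sampling algorithm [10], [11]. Lemma 1 is a sequential form of the functional representation lemma [12] (see also [13]), which was applied to perfect privacy in [14]. To our knowledge, these tools have not been used before to prove the ON-OFF privacy theorem.

## II. Problem Formulation and Notations

Time is indexed by $\mathbb Z$, and $X_{(t)}$ stands for $(X_i:i\le t)$, with the same notation for other sequences. The set of sources is $\mathcal N=\{A,B\}$. The requests $X_t\in\mathcal N$ form a Markov chain with transition matrix

$$
M=\begin{bmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{bmatrix},\qquad \alpha,\beta\in[0,1].
$$

We write $\lambda=1-\alpha-\beta=\det M$.

At time $t$, source $x$ produces a message $W_{x,t}$, uniform on $\{0,1\}^L$, and the user has local randomness $S_t$. The individual messages, the variables $S_t$, and the request process are mutually independent. The user sends a query and the server returns an answer,

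$$
Q_t=\phi_t(X_{(t)},S_{(t)}),\qquad Y_t=\rho_t(Q_t,W_{A,t},W_{B,t}).
$$

The answer has $\ell(Q_t)$ bits, and $\ell_t=\mathbb E[\ell(Q_t)]$.

Let $\mathcal B_t$ be the set of times $i\le t$ at which privacy is ON. Except in Appendix B, privacy is ON exactly at the times $i\le 0$. A scheme must meet two constraints at every $t$.

1. *Decodability.* The user, who knows his own request and query, recovers the desired message:
$$H(W_{X_t,t}\mid Y_t,X_t,Q_t)=0.\tag{1}$$
2. *Privacy.*
$$I(X_{\mathcal B_t};Q_t\mid Q_{(t-1)})=0.\tag{2}$$

The conditioning on $X_t,Q_t$ in (1) is left implicit in [1]. A tuple $(R_t:t\in\mathbb Z)$ is *achievable* if, for some $L$, some scheme has $R_t\le L/\ell_t$ for all $t$.

We make two conventions explicit. The converse in [1] relies on both, and the theorem fails without either.

- **(C1)** For $t\le0$, the request $X_t$ takes both values with positive probability. Otherwise there is nothing to hide at time $t$.
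- **(C2)** If $|\lambda|=1$, that is, $\alpha=\beta\in\{0,1\}$, privacy also requires $I(X_t;Q_{(t)})=0$ for $t\le0$. Otherwise $Q_t=X_t$ would satisfy (2), since the earlier queries would already determine every request.

In [1], $I(X_{(0)};Q_{(0)})=0$ is taken for granted for all $\alpha,\beta$. We need the convention only when $|\lambda|=1$.

## III. Main Results

**Theorem 1** ([1]). *Let privacy be ON for $t\le0$ and OFF for $t\ge1$. Under (C1) and (C2), the tuple $(R_t:t\in\mathbb Z)$ is achievable if and only if*

$$
R_t\le\begin{cases}\dfrac12, & t\le0,\\[2mm] \dfrac1{1+|1-\alpha-\beta|^t}, & t\ge1.\end{cases}
$$

The term $|\lambda|^t$ has a meaning in each half of the proof. In Section IV, it is the probability that two copies of the chain, started from $A$ and $B$ and driven by the same noise, have not met by time $t$. In Appendix A, it is the total variation distance between their laws at time $t$.

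## IV. Achievability of Theorem 1

### A. ON-OFF Privacy Scheme

For $u\in[0,1)$, define a map $f_u:\mathcal N\to\mathcal N$ by

$$
f_u(x)=\begin{cases}A,& u<M(x,A),\\ B,& u\ge M(x,A).\end{cases}
$$

The set $J(x,y)=\{u: f_u(x)=y\}$ is an interval of length $M(x,y)$.

At each time $t\ge1$, the user uses $S_t$ to draw $U_t$ uniformly from $J(X_{t-1},X_t)$, which has positive length almost surely. His queries are the sets

$$
Q_t=\mathcal N\quad(t\le0),\qquad Q_t=f_{U_t}(Q_{t-1})\quad(t\ge1).\tag{3}
$$

The server returns $W_{x,t}$ for each $x\in Q_t$.

By construction, $X_t=f_{U_t}(X_{t-1})$. Since $X_t\in Q_t$ for $t\le 0$, induction gives $X_t\in Q_t$ for all $t$. This proves (1).

**Lemma 1.** *Each $U_t$ is uniform on $[0,1)$ and independent of $(X_{(t-1)},S_{(t-1)})$.*

*Proof.* Condition on $(X_{(t-1)},S_{(t-1)})$, and let $x=X_{t-1}$. The intervals $J(x,A)$ and $J(x,B)$ partition $[0,1)$. By the Markov property, each is selected with probability equal to its length, and $U_t$ is then uniform in the selected interval. So the conditional law of $U_t$ is always uniform on $[0,1)$. ∎

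For $t\ge1$, the pair $(X_{(t-1)},S_{(t-1)})$ determines $X_{(0)},U_1,\dots,U_{t-1}$. Hence $X_{(0)},U_1,U_2,\dots$ are mutually independent.

### B. Privacy

By (3), the whole query sequence is a function of $U_1,U_2,\dots$. It is therefore independent of $X_{(0)}$, which gives (2) and (C2).

### C. Rate

The map $f_u$ is a bijection when $u$ lies between $M(A,A)=1-\alpha$ and $M(B,A)=\beta$, an interval of length $|\lambda|$. Otherwise it is constant. For $t\ge1$, we have $|Q_t|=2$ exactly when $f_{U_1},\dots,f_{U_t}$ are all bijections, which has probability $|\lambda|^t$. Thus

$$
\ell_t/L=\mathbb E|Q_t|=1+|\lambda|^t .
$$

For $t\le0$ we have $\ell_t/L=2$. This completes the achievability proof. ∎

*Remark (not used in the proof).* Given $Q_{t-1}=\mathcal N$ and a transition from $x$ to $y$, the scheme downloads a single message with probability $\min_z M(z,y)/M(x,y)$. These are the entries of [1, Table III]. The three cases there come from resolving the minimum and writing $X_{t-1}$ in terms of $X_0$ and the parity of $t$.

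## Appendix A: Converse of Theorem 1

A $2\times2$ stochastic matrix with first column $(a,b)$ has determinant $a-b$. Therefore, with the convention $0^0=1$,

$$
M^n(A,A)-M^n(B,A)=\det M^n=\lambda^n,\qquad n\ge0.\tag{4}
$$

Fix any scheme and any time $t$, and let $s=\min(t,0)$ be the last ON time. Both cases of the theorem amount to $\ell_t/L\ge1+|\lambda|^{t-s}$.

**Step 1: Decodability.** Let $D(q)$ be the set of sources $x$ for which $\rho_t(q,w_A,w_B)$ determines $w_x$, and put $D=D(Q_t)$. The answer to $q$ takes at least $2^{L|D(q)|}$ values, so $\ell_t\ge L\,\mathbb E|D|$. The messages are uniform and independent of $(X_t,Q_t)$, so (1) forces $X_t\in D$ almost surely.

**Step 2: Privacy.** We show that $D$ is independent of $X_s$. By the chain rule and (2),

$$
I(X_s;Q_{(t)})=I(X_s;Q_{(s)})+\sum_{i=s+1}^t I(X_s;Q_i\mid Q_{(i-1)})=I(X_s;Q_{(s)}).
$$

If $|\lambda|=1$, the last term is zero by (C2).

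If $|\lambda|<1$, consider the row vectors $p_i=\Pr(X_i=\cdot\mid Q_{(i)})$ for $i\le0$. Then

$$
p_i=\Pr(X_i=\cdot\mid Q_{(i-1)})=p_{i-1}M.
$$

The first equality is (2). The second is the Markov property, since $Q_{(i-1)}$ is a function of $(X_{(i-1)},S_{(i-1)})$. So $p_s=p_{s-n}M^n$ for every $n$, and both $p_s(A)$ and its mean $\Pr(X_s=A)$ lie between $M^n(A,A)$ and $M^n(B,A)$. By (4), they differ by at most $|\lambda|^n\to0$. Hence $I(X_s;Q_{(s)})=0$ in this case too.

**Step 3: The bound.** By (C1) we may condition on either value of $X_s$. For all $x,y\in\mathcal N$, Steps 2 and 1 give

$$
\Pr(y\in D)=\Pr(y\in D\mid X_s=x)\ge\Pr(X_t=y\mid X_s=x)=M^{t-s}(x,y).
$$

So for any $x,x'\in\mathcal N$,

$$
\frac{\ell_t}{L}\ge\Pr(A\in D)+\Pr(B\in D)\ge 1+M^{t-s}(x,A)-M^{t-s}(x',A).
$$

Taking $(x,x')=(A,B)$ and $(B,A)$ in (4) yields $\ell_t/L\ge1\pm\lambda^{t-s}$. This completes the proof of Theorem 1. ∎

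*Remark.* Both proofs also apply if time starts at $0$, as in [2], for all $\alpha,\beta$ and any initial law of full support. In that setting $I(X_0;Q_0)=0$ is just (2) at $t=0$, so Step 2 ends after the chain rule.

## Appendix B: General Privacy Mode

The following extension is sketched in [1, Appendix D]; see also [2, Theorem 3]. It is not needed for Theorem 1.

**Proposition 1.** *Let $0<\alpha,\beta<1$. Fix a privacy mode in which every time $t$ has a last ON time $s(t)\le t$. Then $(R_t:t\in\mathbb Z)$ is achievable if and only if $R_t\le1/(1+|\lambda|^{t-s(t)})$ for all $t$.*

*Proof.* For achievability, draw $U_t$ at every time as in Section IV. Set $Q_t=\mathcal N$ at ON times and $Q_t=f_{U_t}(Q_{t-1})$ at OFF times. As before, $X_t\in Q_t$ and $\mathbb E|Q_t|=1+|\lambda|^{t-s(t)}$. At an ON time the query is constant, so (2) holds. At an OFF time, Lemma 1 shows that $U_t$ is independent of $(X_{\mathcal B_t},Q_{(t-1)})$, so (2) holds again.

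For the converse, let $s=s(t)$ and $Z=Q_{(s-1)}$, and define $D$ as in Step 1. The chain rule and (2) give $I(X_s;Q_s,\dots,Q_t\mid Z)=0$, so $D$ and $X_s$ are independent given $Z$. Given $Z$, both values of $X_s$ have positive probability, because all entries of $M$ are positive. The Markov property gives $\Pr(X_t=y\mid X_s=x,Z)=M^{t-s}(x,y)$. Step 3, applied conditionally on $Z$, yields $\mathbb E[\,|D|\mid Z]\ge1+|\lambda|^{t-s}$. Averaging over $Z$ finishes the proof. ∎
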